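# Sharp Limits of Local Search and Regularization in Sparse Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Sparse Convex Optimization* one seeks an $s$-sparse point whose value matches that of an unknown $s^*$-sparse target. Axiotis and Sviridenko showed that the local search OMPR needs $s=\Theta(\kappa^2s^*)$, where $\kappa$ is the restricted condition number, and that an adaptively changing regularizer lowers this to $O(\kappa s^*)$. We determine how far larger neighborhoods and other regularizers can move these bounds.

Local search that tries every exchange of up to $p<s^*$ coordinates always succeeds if and only if $s\ge p+\kappa^2(s^*-p)$. In the noiseless case the exact condition is $\kappa<\frac{s^*}{s^*-p}+2\sqrt{\frac{s}{s^*-p}}$. Asymptotically, no regularizer $\sum_i\phi(x_i)$ improves the latter condition. One least squares instance defeats all of them, even if $\phi$ is chosen with hindsight and $o(s^*)$ coordinates are exempted. Among all regularizers fixed in advance, the optimal sparsity for $p=o(s^*)$ is $(2\kappa-1-o(1))s^*$, with smoothness measured on pairs of coordinates. An explicit non-separable regularizer attains it with single swaps.

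## 1 Introduction

*Sparse Convex Optimization* asks for a point that has few non-zero entries and a small value under a convex function $f$. A standard approach is local search: keep a support of size $s$, exchange a few of its elements, re-optimize, and stop when no exchange helps. The search is often run on $f+\Phi$ for a regularizer $\Phi$. We ask how large $s$ must be before such a search can no longer stop at a poor solution.

**Sparse Optimization.** The benchmark is the value $f(x^*)$ of an $s^*$-sparse target. Guarantees depend on the restricted condition number $\kappa_{s+s^*}$, or on the smaller quantity $\tilde\kappa$ that uses smoothness on pairs of coordinates only. Sparsity quadratic in the condition number was obtained in [SSZ10, JTK14].

Axiotis and Sviridenko [AS20] proved that Orthogonal Matching Pursuit with Replacement (OMPR) succeeds for $s\ge\tilde\kappa^2s^*$, and gave an example where it needs this order of sparsity. Their Adaptively Regularized Hard Thresholding (ARHT) adds a ridge penalty and lifts it from one coordinate whenever the search stalls. It succeeds for $s\ge(12\tilde\kappa+6)s^*$. Under a form of the Small-Set Expansion Hypothesis, no efficient algorithm achieves a sublinear power of the condition number [LMW26].

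The quadratic example of [AS20] has a diagonal design. On such a design, a support that no single swap improves is already optimal, so the example only exploits the rule by which OMPR picks its swap. This leaves open whether a more thorough search needs regularization at all. For Exhaustive Local Search, the best performer in their experiments, [AS20] gives only a linear lower bound. It also leaves open whether the regularizer has to single out coordinates, or to change over time.

**Sparse Solution Recovery.** When $x^*$ minimizes $f$ globally, OMPR recovers it if $\tilde\kappa<2\sqrt{s/s^*}$ [AS20]. This trades sparsity against the Restricted Isometry Property (RIP) constant $\delta_{s+s^*}=\frac{\kappa_{s+s^*}-1}{\kappa_{s+s^*}+1}$. Here too one can ask for the best tradeoff that local search allows.

### 1.1 Our work

We call a local optimum *spurious* if it is worse than $x^*$ even after $f$ is refit on its support without the regularizer.

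1. **Larger neighborhoods** (Theorems 3.1 and 3.2). With swaps of size up to $p<s^*$, spurious local optima are impossible exactly when $s\ge p+\tilde\kappa^2(s^*-p)$. Reaching the sparsity of ARHT therefore takes $p\ge(1-O(1/\tilde\kappa))s^*$, which is nearly brute force. We also find the exact noiseless threshold for all $s,s^*,p$.

2. **Separable regularizers** (Theorem 4.1). Past the noiseless threshold, one least squares instance has a spurious local optimum for *every* regularizer $\sum_i\phi(x_i)$. This covers ridge, LASSO, elastic net, SCAD, MCP and box constraints, under any tuning. It remains true when a small constant times $s^*$ coordinates get penalties of their own. In particular, the regularizer of ARHT must be lifted from $\Omega(s^*)$ coordinates before the spurious optima disappear.

3. **General regularizers** (Theorem 5.1 and Corollary 5.3). No regularizer fixed in advance achieves a ratio $s/s^*$ below $2\tilde\kappa-1$ with swaps of size $o(s^*)$. One explicit regularizer achieves this ratio with single swaps, and OMPR converges linearly on it at slightly larger ratios. Thus adaptivity can be dropped, provided that separability is dropped too.

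### 1.2 Comparison to previous work

**Sparse Optimization.** Quadratic lower bounds are known for OMPR [AS20] and for Iterative Hard Thresholding [LB20, AS22]. They concern particular update rules, whereas ours holds for every descent rule that changes at most $p$ coordinates per step. Swap optimality is studied in [BE13, HM20], recovery by swaps in statistical models in [VB13, GZ17], and approximation ratios at $s=s^*$ in [Fuj20]. We know of no earlier exact threshold for fully re-optimized swaps, even for $p=1$.

**Sparse Solution Recovery.** For least squares and $s=s^*$, OMPR succeeds when $\delta_{2s^*}\le0.499$ [JTD11]. Theorem 3.2 shows that $1/2$ is the limit for all swaps of size $o(s^*)$. Formally setting $p=0$ in our threshold gives $1+2\sqrt{s/s^*}$, the analogue of Zhang's threshold for overparameterized low-rank factorization [Zha22].

| $s$ | OMPR guarantee [AS20] | Threshold, $p=o(s^*)$ | Threshold, $p=s^*/2$ |
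|---|---|---|---|
| $s^*$ | 0.33 | 0.500 | 0.657 |
| $2s^*$ | 0.47 | 0.586 | 0.714 |
| $3s^*$ | 0.55 | 0.634 | 0.747 |
| $30s^*$ | 0.83 | 0.846 | 0.892 |

*Table 1: Bounds on $\delta_{s+s^*}$ for noiseless recovery, as $s^*\to\infty$.*

**Regularization.** Zhang, Wainwright and Jordan [ZWJ17] construct bad local minima for coordinate-separable M-estimators. Their subject is statistical prediction error on ill-conditioned designs. Theorem 4.1 concerns swap optima at constant condition number and without noise.

Liu and Barber [LB20] found the ratio $2\kappa-1$ to be optimal for gradient steps followed by a thresholding operator. Theorem 5.1 obtains the same constant for $\tilde\kappa$, in a model that allows re-optimization, large swaps and refitting. Its lower bound borrows their idea of presenting a flat input and placing the target away from the response.

Searching on a modified objective is known as non-oblivious local search [KMSV98]. Our regularizer comes from the $k$-support norm [AFS12] and also appears as a quadratic envelope in [CGO20].

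**Scope.** Like the quadratic example of [AS20], our lower bounds exhibit a bad starting support. They do not exclude the success of a warm start or a homotopy. For noisy instances and small swaps, we only locate the ratio for tuned separable regularizers between $(\kappa-1)^2/4$ and $\kappa^2$.

## 2 Preliminaries

### 2.1 Definitions

Throughout, $1\le s^*\le s\le n$. The vector $x_S$ is $x$ with its entries outside $S$ set to zero, and $\mathbf 1_S$ is the indicator of $S$. We write $x(S)=\sum_{i\in S}x_i$, $a_+=\max\{a,0\}$ and $\|\cdot\|=\|\cdot\|_2$.

**Definition 2.1 (Restricted Condition Number).** For differentiable $f$, let $\rho_r^-$ and $\rho_r^+$ be the best constants with
$$\frac{\rho_r^-}{2}\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{\rho_r^+}{2}\|y-x\|^2$$
whenever $y-x$ is $r$-sparse. We assume $\rho^-_{s+s^*}>0$, and put $\kappa_r=\rho_r^+/\rho_r^-$ and $\tilde\kappa=\rho_2^+/\rho^-_{s+s^*}\le\kappa_{s+s^*}$. From now on, $\kappa\ge1$ is a number bounding one of these quantities.

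An *instance* is a function $f$ with an $s^*$-sparse target $x^*$. It is *noiseless* if $x^*$ minimizes $f$ over $\mathbb R^n$. It is a *least squares* instance if $f(x)=\frac12\|Ax-b\|^2$. Every positive definite quadratic with minimum $0$ has this form.

**Definition 2.2 (Local optima).** A *regularizer* is a lower semicontinuous $\Phi:\mathbb R^n\to[0,\infty]$ with $\Phi(0)=0$. Put
$$F(S)=\min_{\mathrm{supp}(x)\subseteq S}f(x),\qquad G(S)=\min_{\mathrm{supp}(x)\subseteq S}\big(f(x)+\Phi(x)\big).$$
Sets $S,S'$ of size $s$ are *$p$-neighbors* if $|S'\setminus S|\le p$. A set $S$ of size $s$ is a *$p$-local optimum* of $f+\Phi$ if $G(S)\le G(S')$ for all its $p$-neighbors. It is *spurious* if $F(S)>f(x^*)$.

The next lemma is an application of pipage rounding [AgS04].

**Lemma 2.3.** Let $y\in\mathbb R^n$, $I\subseteq[n]$, and let $1\le m\le|I|$ be an integer. Some $z$ agrees with $y$ outside $I$, has at most $m$ non-zero entries in $I$, and satisfies
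$$f(z)\le f(y)+\frac{\rho_2^+}{2}\cdot\frac{|I|-m}{m}\,\|y_I\|^2 .$$

*Proof.* Let $v=\frac{|I|}{m}y_I$. For $q\in[0,1]^I$, let $z(q)$ have entries $q_iv_i$ on $I$ and $y_i$ elsewhere. Consider
$$\psi(q)=f(z(q))+\frac{\rho_2^+}{2}\sum_{i\in I}q_i(1-q_i)v_i^2 .$$
At $q\equiv m/|I|$ this equals the claimed bound. The function $f-\frac{\rho_2^+}2\|\cdot\|^2$ is concave along $2$-sparse directions, and hence so is $\psi$.

Since $\sum_iq_i=m$, a non-integral $q$ has two fractional entries. Shift mass between them until one becomes integral. By concavity, one of the two directions does not increase $\psi$. Repeating this gives an integral $q$, where $\psi(q)=f(z(q))$. ∎

### 2.2 Algorithms

**OMPR** removes an entry of smallest magnitude, inserts an index $i\notin S$ maximizing $|\nabla_if(x)|$, and re-optimizes. **Exhaustive Local Search** removes the same entry but tries every insertion. Both stop when their swap brings no improvement, so both stop at every $1$-local optimum.

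**$p$-swap local search** moves to an improving $p$-neighbor for as long as one exists. It succeeds from every start exactly when there is no spurious $p$-local optimum.

**ARHT** runs OMPR on $f(x)+\frac{\rho_2^+}2\|x_R\|^2$. It starts with $R=[n]$ and deletes one index from $R$ after each step with insufficient progress.

## 3 Local Search without Regularization

### 3.1 Overview and Main Theorems

In this section $\Phi=0$. The hard instances have a block of target coordinates and a block of decoys, each of which is valuable mainly when it is complete. A partial exchange then gains little from the targets and loses much from the decoys. Each effect contributes a factor of $\kappa$.

**Theorem 3.1.** Let $1\le p<s^*\le s$.

- If $s\ge p+\kappa^2(s^*-p)$, no instance with $\tilde\kappa\le\kappa$ has a spurious $p$-local optimum.
- Otherwise, some least squares instance with $n=s+s^*$ and $\kappa_n\le\kappa$ has one.

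For the noiseless case, define
$$K(k,s,p)=\frac{k}{k-p}+2\sqrt{\frac{s}{k-p}} .$$

**Theorem 3.2.** Let $1\le p<s^*\le s$.

- If $\kappa<K(s^*,s,p)$, no noiseless instance with $\kappa_{s+s^*}\le\kappa$ has a spurious $p$-local optimum.
- Otherwise, some noiseless least squares instance with $n=s+s^*$ and $\kappa_n\le\kappa$ has one that is disjoint from $\mathrm{supp}(x^*)$.

### 3.2 Two-Block Instances

Partition the coordinates into $T$ and $D$, with $|T|=k\le s=|D|$. Let $P$ have columns $\mathbf 1_T/\sqrt k$ and $\mathbf 1_D/\sqrt s$. For a positive definite $2\times2$ matrix $N$ and $c\in\mathbb R^2$, set
$$f_{N,c}(x)=\tfrac12(P^\top x-c)^\top N^{-1}(P^\top x-c)+\tfrac12\|x-PP^\top x\|^2 .$$
This function vanishes at $Pc$. The eigenvalues of its Hessian are $1$ and those of $N^{-1}$. Let $F_j$ be the value of $F$ on a set with $j$ elements of $T$ and $s-j$ elements of $D$.

**Lemma 3.3.** We have $2F_0=c_1^2/N_{11}$ and $2F(T)=c_2^2/N_{22}$. The minimizer on $D$ is $(c_2-c_1N_{12}/N_{11})\mathbf 1_D/\sqrt s$. For $0<j<k$,
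$$2F_j=c^\top(N+E_j)^{-1}c,\qquad E_j=\mathrm{diag}\Big(\frac{j}{k-j},\frac{s-j}{j}\Big).$$

*Proof.* Given $z=P^\top x$, the best $x$ is constant on the available part of each block. Then
$$\|x-PP^\top x\|^2=\|x\|^2-\|z\|^2=\tfrac{k-j}{j}z_1^2+\tfrac{j}{s-j}z_2^2=z^\top E_j^{-1}z .$$
The minimum of $(z-c)^\top N^{-1}(z-c)+z^\top E_j^{-1}z$ over $z$ is $c^\top(N+E_j)^{-1}c$.

On $D$, the second term of $f_{N,c}$ vanishes at the best $x$, and the only constraint is $z_1=0$. The optimum is $z=c-\frac{c_1}{N_{11}}(N_{11},N_{12})$, which gives the stated value and minimizer. The case of $T$ is symmetric. ∎

When $c_2=0$, taking a Schur complement gives
$$2F_j=\frac{c_1^2}{N_{11}-\Delta_j},\qquad \Delta_j=\frac{j\,B_j}{(k-j)(s-j+jN_{22})},\qquad B_j=(k-j)N_{12}^2-s-j(N_{22}-1).\tag{1}$$
All denominators are positive. So for $c_1\neq0$ we have $F_j\ge F_0$ exactly when $B_j\ge0$.

**Lemma 3.4.** Let $0<p<k\le s$ be real and $\kappa\ge K(k,s,p)$. Some $N$ with eigenvalues $1$ and $\kappa$ has $B_p\ge0$. The inequality is strict if $\kappa>K(k,s,p)$.

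*Proof.* Put $m=k-p$ and $u=\frac{m\kappa-k}{2m}\in(0,\kappa-1)$. Take $N=I+(\kappa-1)vv^\top$, where $v$ is a unit vector with $(\kappa-1)v_2^2=u$. Then $N_{22}-1=u$ and $N_{12}^2=u(\kappa-1-u)$, so
$$B_p=u(m\kappa-k)-mu^2-s=\frac{(m\kappa-k)^2}{4m}-s .$$
The hypothesis says that $m\kappa-k\ge2\sqrt{sm}$. ∎

### 3.3 Progress Lemmas and Theorem Proofs

Fix $S$ of size $s$ with $F(S)>f(x^*)$, and let $x$ attain $F(S)$. Choose $S^*\supseteq\mathrm{supp}(x^*)$ of size $s^*$. Put $T=S^*\setminus S$ and $D=S\setminus S^*$. Then $x_T^*\ne0$ and $|T|\le|D|$. If $|T|\le p$, a $p$-neighbor of $S$ contains $S^*$ and improves on $S$. The next two lemmas treat the case $|T|>p$.

**Lemma 3.5.** If $\tilde\kappa\le\kappa$ and $|D|-p\ge\kappa^2(|T|-p)$, some $p$-neighbor improves on $S$.

*Proof.* Scale $f$ so that $\rho^-_{s+s^*}=1$. Define $t\in(0,1)$ by $\frac t{1-t}=\frac{p}{\kappa(|T|-p)}$, and let $y=tx^*+(1-t)x$. Strong convexity gives
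$$f(y)\le tf(x^*)+(1-t)f(x)-\frac{t(1-t)}2\big(\|x_T^*\|^2+\|x_D\|^2\big).$$
Apply Lemma 2.3 twice, keeping $p$ entries of $T$ and $|D|-p$ entries of $D$. The result $z$ is supported on a $p$-neighbor, and
$$f(z)\le f(y)+\frac\kappa2\Big(\frac{|T|-p}{p}\,t^2\|x_T^*\|^2+\frac{p}{|D|-p}(1-t)^2\|x_D\|^2\Big).$$
The coefficient of $\|x_T^*\|^2$ here equals $t(1-t)/2$. By hypothesis, that of $\|x_D\|^2$ is no larger. Hence $f(z)\le tf(x^*)+(1-t)f(x)<f(x)$. ∎

**Lemma 3.6.** If the instance is noiseless and $\kappa_{s+s^*}\le\kappa<K(|T|,|D|,p)$, some $p$-neighbor improves on $S$.

*Proof.* We may assume $\kappa>1$. Restrict $f$ to the coordinates $S\cup S^*$, after scaling so that $\rho^+_{s+s^*}=1$. The function
$$\psi(y)=\tfrac12\|y\|^2-f(x^*+y)+f(x^*)$$
is convex and $\theta$-smooth for $\theta=1-1/\kappa$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Its conjugate $\psi^*$ is therefore $1/\theta$-strongly convex, with $\psi^*(0)=0$ and $\psi^*(w)\ge\|w\|^2/(2\theta)$.

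Let $d=x-x^*$ and $w=\nabla\psi(d)=d-\nabla f(x)$. For every $y$ and $t\in[0,1]$,
$$\psi(y)\ge t\langle w,y\rangle-\psi^*(tw)\ge t\langle w,y\rangle-t\psi^*(w)+\frac{t(1-t)}{2\theta}\|w\|^2 .$$
Subtracting $\psi(d)=\langle w,d\rangle-\psi^*(w)$ gives
$$\psi(y)-\psi(d)\ge\langle w,ty-d\rangle+\frac{1-t^2}{2\theta}\|w\|^2 .$$
With $z=x^*+y$ and $\frac1\theta=1+\frac1{\kappa-1}$, this reads
$$2\big(f(z)-f(x)\big)\le\|z-x^*-tw\|^2-\|\nabla f(x)\|^2-\frac{1-t^2}{\kappa-1}\|w\|^2 .\tag{2}$$

Put $\alpha=p/|T|$, $\beta=p/|D|$ and $t=(1+(\kappa-1)\beta)^{-1/2}$, so that $\frac{1-t^2}{\kappa-1}=\beta t^2$. Obtain $z$ from $x^*+tw$ by zeroing its $|T|-p$ entries of smallest magnitude in $T$ and its $p$ entries of smallest magnitude in $D$. Then $z$ is supported on a $p$-neighbor, and
$$\|z-x^*-tw\|^2\le(1-\alpha)\|x_T^*+tw_T\|^2+\beta t^2\|w_D\|^2 .$$
The gradient at $x$ vanishes on $S$, so $-\nabla f(x)=x_T^*+w_T=:v$. By (2) and Cauchy–Schwarz,
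$$\begin{aligned}2\big(f(z)-f(x)\big)&\le(1-\alpha)\|v-(1-t)w_T\|^2-\|v\|^2-\beta t^2\|w_T\|^2\\&\le\Big[(1-\alpha)\Big(1+\frac{(1-t)^2}{\beta t^2}\Big)-1\Big]\big(\|v\|^2+\beta t^2\|w_T\|^2\big).\end{aligned}$$
The last factor is positive because $x_T^*\ne0$. The square bracket is negative exactly when $1/t<1+\sqrt{\alpha\beta/(1-\alpha)}$. After squaring, this condition becomes
$$\kappa<\frac1{1-\alpha}+2\sqrt{\frac{\alpha}{\beta(1-\alpha)}}=K(|T|,|D|,p).\qquad∎$$

**Proof of Theorem 3.1.** The condition $s-p\ge\kappa^2(s^*-p)$ is preserved when $|S\cap S^*|$ is subtracted from both $s$ and $s^*$. So Lemma 3.5 gives the first part.

For the second part, take $f_{N,c}$ with $k=s^*$ and $N=\kappa I$, and let $x^*$ attain $F(T)$. By Lemma 3.3,
$$2\kappa(F_j-F_0)=\frac{c_2^2}{1+\frac{s-j}{\kappa j}}-\frac{c_1^2}{1+\frac{\kappa(s^*-j)}{j}} .$$
For $1\le j\le p$ we have $s-j<\kappa^2(s^*-j)$, so this is positive at $c=(1,1)$. It stays positive when $c_2$ is lowered slightly. Then $D$ is a $p$-local optimum and $F(D)>F(T)$. ∎

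**Proof of Theorem 3.2.** When $|T|>p$, subtracting $|S\cap S^*|$ from $s$ and $s^*$ does not decrease either term of $K(s^*,s,p)$. So Lemma 3.6 gives the first part.

For the second part, take $k=s^*$, $c=(1,0)$, $x^*=Pc$, and $N$ from Lemma 3.4. Since $N_{22}\ge1$, we have $B_j\ge B_p\ge0$ for $j\le p$. By (1), $D$ is a $p$-local optimum, and $F(D)>0=f(x^*)$. ∎

### 3.4 Corollaries

Both conditions in the analysis of OMPR [AS20, Theorem 4.2] turn out to be sharp for a much larger class of algorithms.

**Corollary 3.7.** Fix $\kappa$, let $s^*\to\infty$ with $s/s^*\to\gamma$, and let $p=o(s^*)$. If $\kappa>\sqrt\gamma$, there are least squares instances with $\tilde\kappa\le\kappa$ and a spurious $p$-local optimum. If $\kappa>2\sqrt\gamma$, there are noiseless ones with $\tilde\kappa\le\kappa+o(1)$. OMPR and Exhaustive Local Search both stop at these optima.

*Proof.* The first claim is Theorem 3.1. For the second, take $k=s^*$, $c=(1,0)$ and $N=\xi I+(\kappa-\xi)vv^\top$, where $v=(1,1)/\sqrt2$ and $\xi=(s^*)^{-1/2}$. Then $\rho_n^-=1/\kappa$. Since $\|P^\top x\|^2\le2\|x\|^2/s^*$ for $2$-sparse $x$, we have $\rho_2^+\le1+2\xi$. Finally, $B_j/s^*\to\kappa^2/4-\gamma>0$ uniformly over $j\le p$. ∎

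In Theorem 3.2, any fixed $\kappa>3$ forces $s-s^*=\Omega(s^*)$ for single swaps. So the additive support recovery bound $s=s^*+O(\kappa^2)$, which [AS20] quotes from [SL17], cannot hold for OMPR from an arbitrary initial support.

## 4 Separable Regularizers

### 4.1 Overview and Main Theorem

A regularizer is *separable with $q$ exceptions* if it is a sum $\sum_i\phi_i(x_i)$ of one-dimensional regularizers, all but at most $q$ of which are the same function $\phi$. We assume no convexity, symmetry or monotonicity.

**Theorem 4.1.** Fix $\gamma\ge1$, $\alpha\in(0,1)$ and $\kappa>K(1,\gamma,\alpha)$. There is $\nu>0$ such that the following holds for all large $s^*$, with $s=\lfloor\gamma s^*\rfloor$ and $p=\lfloor\alpha s^*\rfloor$.

There is one noiseless least squares instance, with $n=O((s^*)^2)$ and $\kappa_n\le\kappa$, such that $f+\Phi$ has a spurious $p$-local optimum $S$ for every $\Phi$ that is separable with $\nu s^*$ exceptions. Moreover, $F(S)=\Omega((s^*)^{-5})f(0)$.

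By Theorem 3.2, $\Phi=0$ already suffices when $\kappa<K(1,\gamma,\alpha)$ and $s^*$ is large, so this threshold is sharp.

The proof attaches small gadgets to a two-block instance. If $\phi$ noticeably biases the coefficients in a gadget, then even a global optimum of the regularized problem misses a target coordinate. If it causes almost no bias at a sequence of magnitudes from $0$ to $1$, then it nearly vanishes somewhere close to $1$. In that case it is too weak to remove the trap at the decoy block.

### 4.2 Probing the Regularizer

Let $M$ be a positive integer, $h=1/M$, and $\eta>0$. A *gadget* has variables $a_1,\dots,a_M$, one variable $e$, and variables $d_{j,\sigma,l}$ for $j\in[M]$, $\sigma\in\{\pm1\}$, $l\in[s]$. Its objective is
$$\frac12\sum_j(a_j-jh)^2+\frac12(e-\eta h)^2+\frac12\|d\|^2+\eta\sum_{j,\sigma,l}\sigma\,(a_j-jh)\,d_{j,\sigma,l}.$$
The off-diagonal part of the Hessian consists of disjoint stars with $2s$ leaves and weights $\pm\eta$. So all eigenvalues lie within $\eta\sqrt{2s}$ of $1$. For small $\eta$ the minimum is $0$, attained at the $(M+1)$-sparse point $a_j=jh$, $e=\eta h$, $d=0$.

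**Lemma 4.2.** Let $f$ be the sum of a gadget and a function of other coordinates. Let $\Phi$ be separable and use the same $\phi$ on all coordinates of the gadget. Suppose that every minimizer of $f+\Phi$ over $s$-sparse vectors has $e\ne0$, and that some minimizer has $\eta\|d\|_1\le h$. Then some real $a$ satisfies $|a-1|\le h$ and $\phi(a)\le5h$.

*Proof.* Take that minimizer, and fix $j$ and $\sigma$. Since $e\neq0$, at least one of the $s$ variables $d_{j,\sigma,l}$ is zero. Move the value of $e$ to this variable and set $e$ to zero. The sparsity and $\Phi$ are unchanged, while $f$ changes by
$$\eta e\,\big(h+\sigma(a_j-jh)\big).$$
The new point is not a minimizer, so this change is positive for both signs $\sigma$. Hence $|a_j-jh|<h$, and in particular $a_j\ne0$.

Now put $a_0=0$, and in the original minimizer replace the value $a_j$ by $a_{j-1}$. The support does not grow. Since $|a_{j-1}-jh|\le2h$ and $|a_j-a_{j-1}|\le3h$, the function $f$ increases by at most $2h^2+3h\,\eta\|d\|_1\le5h^2$. Optimality gives $\phi(a_j)\le\phi(a_{j-1})+5h^2$. Summing over $j$ yields $\phi(a_M)\le5h$, so we take $a=a_M$. ∎

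### 4.3 Theorem Proof

**Proof of Theorem 4.1.** All implicit constants depend only on $\gamma,\alpha,\kappa$.

*The trap.* Choose $\kappa_0$ with $K(1,\gamma,\alpha)<\kappa_0<\kappa$. By Lemma 3.4 and continuity, there are $\xi>0$ and $N$ with eigenvalues $1,\kappa_0$ such that
$$(1-\alpha-2\xi)N_{12}^2>\gamma+(\alpha+\xi)(N_{22}-1).\tag{3}$$
Take the two-block function $f_{N,c}$ with $k=\lceil(1-\xi)s^*\rceil$ and $c=(-\sqrt s\,N_{11}/N_{12},\,0)$. Its minimizer on $D$ is $\mathbf 1_D$, and $c_1^2=\Theta(s^*)$.

For $\xi s^*<j\le(\alpha+\xi)s^*$, inequality (3) gives $j<k$ and $B_j=\Omega(s^*)$, hence $\Delta_j=\Omega(1)$. By (1), there is a constant $b>0$ with
$$F_j\ge F_0+bs^*\qquad\text{for }\ \xi s^*<j\le(\alpha+\xi)s^* .\tag{4}$$

*The instance.* Choose $M$ with $6\gamma/M\le b/2$, and then $\nu>0$ with $\nu(M+2)<\min\{\xi,b/2\}$. Set $\eta=(s^*)^{-2}$. Let $f$ be the sum of $f_{N,c}$ and $\lfloor\nu s^*\rfloor+1$ gadgets, all on disjoint coordinates.

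The unique zero $x^*$ of $f$ has at most $k+(\nu s^*+1)(M+1)\le s^*$ non-zero entries. The Hessian has its spectrum in $[1/\kappa_0,1+o(1)]$, so $\kappa_n\le\kappa$. Also $n=O((s^*)^2)$ and $f(0)=O(s^*)$.

Every non-zero entry of $x^*$ has magnitude $\Omega((s^*)^{-2})$. So any $S$ that misses one has $F(S)=\Omega((s^*)^{-4})$. It remains to find, for a given $\Phi$, a $p$-local optimum that misses a target coordinate. Fix a gadget that contains no exceptional coordinate.

*Case 1: some $s$-sparse minimizer of $f+\Phi$ has $e=0$ in this gadget.* Extend its support to a set of size $s$ that avoids $e$. This set minimizes $G$ globally and misses a target coordinate.

*Case 2: every $s$-sparse minimizer has $e\ne0$.* A minimizer $x$ satisfies $f(x)\le f(0)$, so $\|x-x^*\|=O(\sqrt{s^*})$. Therefore
$$\eta\|d\|_1\le\eta\sqrt s\,\|x-x^*\|=O(1/s^*)\le h .$$
Lemma 4.2 provides $a$ with $|a-1|\le h$ and $\phi(a)\le5h$.

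Let $y$ equal $a$ on the non-exceptional coordinates of $D$ and $0$ elsewhere. The Hessian of $f_{N,c}$ is at most $I$, so $f_{N,c}(y)\le F_0+\frac12\|y-\mathbf 1_D\|^2$. Each gadget has value at most $M+1$ at the origin. Thus, for large $s^*$,
$$G(D)\le F_0+\tfrac12(sh^2+\nu s^*)+(\nu s^*+1)(M+1)+5hs<F_0+bs^* .$$

Let $S$ minimize $G$ among the sets of size $s$ with $|S\cap T|\le\xi s^*$. A $p$-neighbor $S'$ outside this family has $j=|S'\cap T|$ in the range of (4), and has at most $s-j$ elements of $D$. The gadgets and $\Phi$ are non-negative, so
$$G(S')\ge F_j\ge F_0+bs^*>G(D)\ge G(S).$$
Hence $S$ is a $p$-local optimum. It misses part of $T$, because $\xi s^*<k$. ∎

## 5 General Regularizers

### 5.1 Overview and Main Theorem

Let $\mathcal F_\kappa$ be the class of functions with $\rho^-_{s+s^*}\ge1$ and $\rho_2^+\le\kappa$. Up to scaling, these are the functions with $\tilde\kappa\le\kappa$. We now allow any regularizer that is chosen before $f\in\mathcal F_\kappa$. With $r=s/\kappa$, define
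$$\Phi_\star(x)=\frac12\max_{\tau\ge0}\Big\{\sum_i\big(\tau^2-(\tau-|x_i|)_+^2\big)-r\tau^2\Big\}.$$
This is a minimax concave penalty whose scale $\tau$ is set by the whole vector $x$. That dependence is how it avoids Theorem 4.1.

**Theorem 5.1.**

(a) If $s\ge(2\kappa-1)s^*$ and $f\in\mathcal F_\kappa$, then $f+\Phi_\star$ has no spurious $1$-local optimum.

(b) Fix $1\le\gamma<2\kappa-1$. There is $\alpha>0$ such that the following holds for all large $s^*$, with $s=\lfloor\gamma s^*\rfloor$, $p=\lfloor\alpha s^*\rfloor$ and any $n\ge s+s^*$. For every regularizer $\Phi$, there are a convex $f\in\mathcal F_\kappa$ and a target $x^*$ such that $f+\Phi$ has a spurious $p$-local optimum.

### 5.2 Progress Lemma and Upper Bound

The expression in braces has derivative $2\big(\sum_i\min\{\tau,|x_i|\}-r\tau\big)$ in $\tau$. This is non-negative exactly for $\tau\le\tau(x)$, where
$$\tau(x)=\min_{I\subseteq[n],\ |I|<r}\frac{\sum_{i\notin I}|x_i|}{r-|I|}.\tag{5}$$
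So $\tau(x)$ is a maximizer, and it is continuous in $x$. The derivative vanishes there, and the envelope theorem applies. Thus
$$\sum_i\min\{\tau(x),|x_i|\}=r\,\tau(x),\qquad\frac{\partial\Phi_\star}{\partial|x_i|}=(\tau(x)-|x_i|)_+,\tag{6}$$
where the partial derivative is one-sided at $x_i=0$.

**Lemma 5.2 (Progress Lemma).** Let $f\in\mathcal F_\kappa$ and $|S|=s$, and let $x$ attain $G(S)$ for $\Phi_\star$. Put $\tau=\tau(x)$ and
$$m=\min_{j\in S}|x_j|,\qquad\theta=\tau+(\kappa-1)m,\qquad\omega=\max\Big\{\theta,\ \max_{i\notin S}|\nabla_if(x)|\Big\}.$$

(i) We have $2(f(x)-f(x^*))\le s^*\omega^2-\frac{s}{2\kappa-1}\theta^2$ and $2(G(S)-f(x^*))\le s^*\omega^2$.

(ii) If $\omega>\theta$, the OMPR swap strictly decreases $G$. If moreover $r$ is an integer, the decrease is at least $(\omega-\theta)^2/(2\kappa)$.

*Proof.* Each ratio in (5) is at least $\frac{s-|I|}{r-|I|}m\ge\kappa m$. So $m\le\tau/\kappa$ and $\tau\le\theta\le(2-1/\kappa)\tau$.

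(i) Write $g=\nabla f(x)$ and $b_i=\min\{\tau,|x_i|\}$. By optimality on $S$ and (6), we have $g_i=-(\tau-|x_i|)_+\,\mathrm{sign}(x_i)$ when $x_i\ne0$, and $|g_i|\le\tau$ on the rest of $S$. Hence, for every $i\in[n]$,
$$x_i^2-2g_ix_i=2\tau b_i-b_i^2+(x_i^2-\tau^2)_+,\qquad(g_i-x_i)^2\le\omega^2+(x_i^2-\tau^2)_+ .$$
Let $Q=\sum_{i\in S}(2\tau b_i-b_i^2)$. Strong convexity and completing the square give
$$2(f(x^*)-f(x))\ge\sum_i(x_i^2-2g_ix_i)-\sum_{i\in\mathrm{supp}(x^*)}(g_i-x_i)^2\ge Q-s^*\omega^2 .$$
The second inequality of (i) follows because $2\Phi_\star(x)=Q-r\tau^2\le Q$. For the first, sum $(b_i-m)(\tau-b_i)\ge0$ over $i\in S$ and use (6):
$$Q\ge(\tau-m)r\tau+sm\tau=r\tau\theta\ge\frac{s}{2\kappa-1}\theta^2 .$$

(ii) Let $j$ be the removed index and $i$ the inserted one, so $|x_j|=m$ and $|g_i|=\omega$. For $t>0$, obtain $y$ from $x$ by setting $y_j=0$ and $y_i=-(m+t)\,\mathrm{sign}(g_i)$. Smoothness gives
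$$f(y)-f(x)\le-\omega(m+t)+(\tau-m)m+\frac\kappa2\big(m^2+(m+t)^2\big).$$
Up to a permutation, the magnitudes of $y$ are those of $x$ with one entry raised from $m$ to $m+t$. By (6), $\Phi_\star(y)-\Phi_\star(x)=(\tau-m)t+E(t)$ with $E(t)=o(t)$. The total change is therefore at most
$$-(\omega-\theta)(m+t)+\frac\kappa2t^2+E(t),$$
which is negative for small $t$.

If $r$ is an integer, the denominators in (5) are at least $1$, so $\tau(\cdot)$ is $1$-Lipschitz in each magnitude. The partial derivative in (6) is then non-increasing in $|x_i|$, and so $E(t)\le0$. Take $t=(\omega-\theta)/\kappa$. ∎

**Proof of Theorem 5.1(a).** At a $1$-local optimum, (ii) forces $\omega=\theta$. Then (i) gives $F(S)\le f(x)\le f(x^*)$. ∎

**Corollary 5.3 (Runtime).** Let $f\in\mathcal F_\kappa$, let $s/\kappa$ be an integer, and let $s\ge(1+\xi)^2(2\kappa-1)s^*$ with $\xi>0$. Let $0<\epsilon<f(0)-f(x^*)$. From any initial support, OMPR swaps with re-optimization of $f+\Phi_\star$ reach a point with $f(x)\le f(x^*)+\epsilon$ within
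$$\Big\lceil(1+1/\xi)^2\,\kappa s^*\ln\frac{f(0)-f(x^*)}{\epsilon}\Big\rceil$$
iterations. Each re-optimization is a convex problem.

*Proof.* While $f(x)>f(x^*)$, part (i) gives $\omega>(1+\xi)\theta$. By (ii) and (i), one step then lowers $G$ by at least
$$\frac{\omega^2}{2\kappa(1+1/\xi)^2}\ge\frac{G(S)-f(x^*)}{(1+1/\xi)^2\kappa s^*}.$$
The bound follows from $f(x)\le G(S)\le f(0)$. For convexity, $f-\frac12\|\cdot\|^2$ is convex on each support of size $s$, and $\Phi_\star+\frac12\|\cdot\|^2$ is a maximum of convex functions. ∎

### 5.3 Lower Bound

**Proof of Theorem 5.1(b).** Choose $\lambda\in(1,\kappa)$ with $\gamma<2\lambda-1$.

*A flat input.* Let
$$f_0(y)=\frac\lambda2\|y\|^2-\frac{\lambda-1}{2s}\,y([n])^2-y([n]).$$
For $s$-sparse $y$ we have $f_0(y)\ge\frac12\|y\|^2-y([n])\ge-s/2$. So $f_0+\Phi$ has a minimizer $x$ among $s$-sparse vectors, with value at most $0$. It follows that $\|x\|\le2\sqrt s$ and $u:=x([n])/s\in[0,2]$.

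Choose disjoint sets $S\supseteq\mathrm{supp}(x)$ and $T$ of sizes $s$ and $s^*$. With $v=1+(\lambda-1)u\in[1,2\lambda]$, we can write
$$f_0(y)=q(y)-\frac{\lambda-1}{2s}\big(su-y([n])\big)^2,\qquad q(y)=\frac\lambda2\|y\|^2-v\,y([n])+\frac{\lambda-1}2su^2 .$$

*The instance.* Let $R=11\lambda\sqrt{ps}$ and $x^*=v\mathbf 1_T$, and define
$$f(y)=q(y)-\frac{\lambda-1}{2s}\big(su-y(S)-R\big)_+^2-\frac{\lambda-1}{2s^*}\big(y(T)-R\big)_+^2+\frac1{2\sqrt s}\big(y(S)-su\big)_+^2 .$$
The two subtracted terms have curvature at most $\lambda-1$ and act in orthogonal directions, so $f$ is $1$-strongly convex. Also $\rho_2^+\le\lambda+2/\sqrt s\le\kappa$ for large $s^*$. At $x$, the last three terms vanish together with their gradients. Thus $f(x)=f_0(x)$ and $\nabla f(x)=\lambda x-v\mathbf 1_{[n]}$.

*The set $S$ is a $p$-local optimum.* Let $y$ be supported on a $p$-neighbor $S'$. We show that $f(y)+\Phi(y)\ge f(x)+\Phi(x)$. The right side is at most $0$, so we may assume $f(y)\le0$. Since $\|(\nabla f(x))_{S\cup S'}\|\le5\lambda\sqrt s$, strong convexity gives
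$$0\ge-\tfrac s2-5\lambda\sqrt s\,\|y-x\|+\tfrac12\|y-x\|^2 .$$
Hence $\|y-x\|\le11\lambda\sqrt s$, and so $\sum_{i\notin S}|y_i|\le R$. This implies $(y(T)-R)_+=0$ and $(su-y(S)-R)_+\le|su-y([n])|$. Therefore $f(y)\ge f_0(y)$, and the claim follows from the choice of $x$.

*The set $S$ is spurious.* Let $y$ be supported on $S$, and put $w=y(S)/s$ and $\bar u=\min\{u,1\}$. Using $\frac12w^2-w\ge\frac12\bar u^2-\bar u-(w-u)_+$, we get
$$f(y)\ge s\Big(\frac{w^2}2-w+\frac{\sqrt s}2(w-u)_+^2\Big)\ge-\frac s2(2\bar u-\bar u^2)-\frac{\sqrt s}2 .$$
The identity
$$(1+(\lambda-1)\bar u)^2-(2\lambda-1)(2\bar u-\bar u^2)=(1-\lambda\bar u)^2$$
shows that $2\bar u-\bar u^2\le v^2/(2\lambda-1)$. On the other hand, $(a-R)_+^2\ge a^2-2aR$ for $a\ge0$, so
$$f(x^*)\le-\frac{s^*v^2}2+(\lambda-1)(u+v)R\le-\frac{s^*v^2}2+4\lambda^2R .$$
Combining these bounds with $v\ge1$ gives
$$F(S)-f(x^*)\ge\Big(1-\frac\gamma{2\lambda-1}\Big)\frac{s^*}2-\frac{\sqrt s}2-44\lambda^3\sqrt{\alpha\gamma}\,s^* .$$
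This is positive for small $\alpha$ and large $s^*$, independently of $\Phi$. ∎
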